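# Microscopic Universality and Its Breakdown in a Random Matrix Model of QCD That Is Local in Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a quenched chiral random matrix model that contains all Matsubara frequencies and whose complex Gaussian $N\times N$ gauge field is local in Euclidean time. The temperature $T$ is kept a fixed distance below the critical temperature, and eigenvalues are measured in the units set by the chiral condensate. We prove that the smallest Dirac eigenvalues converge in law to those of the chiral Gaussian Unitary Ensemble whenever $NT^2\to\infty$. This condition cannot be replaced by a constant lower bound on $NT^2$. If $NT^2$ has a finite positive limit, neither the eigenvalue process nor its mean density converges to the universal one. We bound the excess of small eigenvalues from below by an explicit function of this limit, which depends on the parity of $N$.

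## 1. Introduction

The chiral Gaussian Unitary Ensemble (chGUE) was proposed as a description of the smallest eigenvalues of the QCD Dirac operator [1]. Its microscopic correlations survive a change of the invariant potential [2]. Jackson, Şener and Verbaarschot [3] and Guhr and Wettig [4] found that they also survive the addition of a deterministic matrix that models the temperature. In the broken phase, the temperature then only rescales the spectrum by the chiral condensate. Later work treated dynamical quarks and the critical point [5], and the least singular value of several other mean-field ensembles [6].

The model of [3] is obtained in two steps. The Dirac operator is expanded in Matsubara modes, and all matrix elements of the gauge field are then made independent. The second step discards a property of every gauge field. The field acts by multiplication in Euclidean time, so its matrix elements depend only on the difference of two frequencies. We ask how far the result of [3] extends if this Toeplitz structure is kept.

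The operator obtained in this way describes a disordered chiral ring with $N$ channels. Chiral wires have been studied with transfer matrices and $\sigma$-models, which predict localization effects that depend on the parity of $N$ [7]. A Thouless scale limiting the validity of random matrix theory in QCD was proposed in [8]. The monodromy of our operator is Brownian motion on $GL(N,\mathbb C)$. Its limiting spectrum is known [9, 10], and [10] gives polynomial lower bounds on the small singular values of its shifts. For Hermitian band matrices, bulk universality is known up to a small power of the localization threshold [11], and the critical window of a Gaussian block model was resolved in [12]. These results do not concern the chiral point, and we know of no published proof of the microscopic limit for the present operator at any temperature.

The aim of this paper is to prove that the conclusion of [3] holds in the local model for $N^{-1/2}\ll T\le T_c-\mathrm{const}$, and that it fails when $T\sqrt N$ tends to any positive constant. No power or logarithm is lost between the two statements. Both concern the quenched Gaussian model, with the condensate as the unit.

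We do not use supersymmetry. The idea of identifying a limit through its loop equations is due to Bourgade and Huang [13]. Our equations form a system of the type studied by Muirhead [14], and we prove uniqueness by a maximum principle. The change of variables in section 3 is related to the partial Schur decomposition [15]. Brownian profiles of one-dimensional eigenfunctions appear in [16].

The paper is organized as follows. Section 2 defines the model and states the results. In section 3 we show that the massless propagator is nearly uniform along the thermal circle, and in section 4 we derive the gap equation. Universality is proved in section 5 and its breakdown in section 6. Auxiliary estimates are collected in the appendix.

## 2. The local model and its microscopic spectrum

As in [3], the Dirac operator has off-diagonal blocks $\Theta+C$ and $(\Theta+C)^*$, where $\Theta=\mathrm{diag}((2l-1)\pi T)\otimes\mathbf 1_N$. We keep all $l\in\mathbb Z$ and set $C_{ll'}=C_{l-l'}$. The $C_j$ are independent $N\times N$ matrices with density proportional to $\exp(-N\Sigma^2\,\mathrm{tr}\,C_j^*C_j)$.

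In Euclidean time this gauge field is white noise. After a rescaling of time, $\Theta+C$ becomes $-iL/(\Sigma^2T)$, where
$$L=\partial_\tau-\dot W(\tau),\qquad 0\le\tau\le s=\frac1{\Sigma^2T^2},$$
with antiperiodic boundary conditions. The entries of $W$ are independent complex Brownian motions with $\mathbb E|W_{ij}(\tau)|^2=\tau/N$.

Let $dM=dW\,M$ and $M(0)=1$. Almost surely $1+M(s)$ is invertible, and we define $L$ through its Hilbert–Schmidt inverse
$$G(\tau,\sigma)=M(\tau)\big[(1+M(s))^{-1}-1_{\tau<\sigma}\big]M(\sigma)^{-1}.\tag{1}$$
The law of $G$ is invariant under rotations of the circle and under $G(\tau,\sigma)\to G(-\sigma,-\tau)^*$.

For $s>4$, that is for $T<T_c=1/(2\Sigma)$, let $r=r(s)$ be the positive solution of
$$2r=\tanh(sr/2).$$
Lemma 3 will identify $\Xi=r/T$ as the chiral condensate. In terms of $\Xi$ the equation reads
$$\sum_l\big[(2l-1)^2\pi^2T^2+\Xi^2/\Sigma^4\big]^{-1}=\Sigma^2 .$$
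Keeping only the term $l=1$ gives the condensate $\Sigma\sqrt{1-\pi^2T^2\Sigma^2}$ of [3].

Let $\lambda_1\le\lambda_2\le\dots$ be the singular values of $L$. The positive Dirac eigenvalues, multiplied by $N\Xi$, are
$$\zeta_i=rNs\,\lambda_i .$$
Their universal limit is the *Bessel process*, the determinantal process on $(0,\infty)$ with kernel
$$2\sqrt{xy}\;\frac{xJ_1(2x)J_0(2y)-yJ_0(2x)J_1(2y)}{x^2-y^2}.$$
It is the limit of $N$ times the singular values of a complex Ginibre matrix with entries of variance $1/N$ [1]. Its density is $2x\,(J_0^2+J_1^2)(2x)\le2x$.

**Theorem 1.** *Fix $\delta>0$. Let $N\to\infty$ with $s=s_N\ge4+\delta$ and $s/N\to0$. Then $(\zeta_i^{-2})_{i\ge1}$ converges in law in $\ell^1$ to the corresponding sequence of the Bessel process. In particular, $(\zeta_1,\dots,\zeta_k)$ converges in law for every $k$.*

For $\kappa>0$ define
$$\vartheta(u)=\sqrt{\frac\kappa\pi}\sum_{q\in\mathbb Z+(N-1)/2}e^{-\kappa(q+u)^2},\qquad c(\kappa)=\int_0^1e^{\kappa u(1-u)}du\int_0^1e^{-\kappa u(1-u)}\vartheta(u)\,du .$$
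These functions depend on $N$ only through its parity.

**Theorem 2.** *Let $N\to\infty$ with fixed parity and $s/N\to\kappa\in(0,\infty)$. Put $S_*=\sum_{\zeta_i\le1}\zeta_i^{-2}$. Then*
$$\liminf_{x\downarrow0}\ \liminf_{N\to\infty}\ \frac1{\log(1/x)}\,\mathbb E\,\frac{S_*}{1+xS_*}\ \ge\ c(\kappa)>1 .\tag{2}$$
*Consequently, along no subsequence does the process $\{\zeta_i\}$ converge in law to the Bessel process, or its mean measure converge weakly on $[0,1]$ to that of the Bessel process.*

The last sentence follows from (2). Indeed, $S_*/(1+xS_*)$ is a bounded functional that is almost surely continuous for the Bessel process. It is at most $\sum_{\zeta_i\le1}(\zeta_i^2+x)^{-1}$, whose mean for that process is at most $\log(1+1/x)$.

Thus, among sequences with $4+\delta\le s=O(N)$, universality holds if and only if $s/N=1/(N\Sigma^2T^2)$ tends to zero.

**Notation.** From now on $4+\delta\le s\le\kappa_0N$, and constants may depend on $\delta$ and $\kappa_0$. We put $\kappa_N=s/N$. An average over the circle is written $\langle\cdot\rangle$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

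Let $\Gamma$ be the operator with kernel $G(\tau,\sigma)/(rN)$ with respect to $d\sigma/s$. The eigenvalues of $K=\Gamma^*\Gamma$ are $t_i=\zeta_i^{-2}$. We set
$$S=\sum_it_i,\qquad S(\tau,\sigma)=\|\Gamma(\tau,\sigma)\|_2^2,\qquad f(x)=\sum_i\log(1+xt_i).$$
We write $X\prec Y$ if $|X|\le hY$, where every moment of $h$ is bounded uniformly in $N$, $s$ and the points of the circle involved. This relation is preserved by products and, when $Y$ does not depend on the point, by averages over the circle.

## 3. The propagator along the thermal circle

We first separate the length of one solution from the remaining variables. Put $n=N-1$, and decompose a copy of $W$ into a scalar $\alpha$, a row $\eta$, a column $\xi$ and an $n\times n$ block $W'$. Starting from a given unitary matrix $U(0)$, solve
$$dU=U\circ\begin{pmatrix}0&-d\xi^*\\ d\xi&0\end{pmatrix},\qquad dW=U\begin{pmatrix}d\alpha&d\eta\\ d\xi&dW'\end{pmatrix}U^*,$$
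where the first equation is in the sense of Stratonovich. By Lévy's theorem $W$ has the correct law. Itô's formula gives
$$M(\tau)U(0)=U(\tau)B(\tau),\qquad B=\begin{pmatrix}a&b\\0&D\end{pmatrix},\tag{3}$$
with
$$a(\tau)=e^{\alpha(\tau)+n\tau/(2N)},\qquad dD=\Big(dW'-\frac{d\tau}{2N}\Big)D,\qquad b(\tau)=a(\tau)\int_0^\tau a^{-1}\,d\nu\,D .$$
Here $\nu=\eta+\xi^*$. The processes $U$, $D$ and $\nu$ are independent of $\alpha$.

**Lemma 1.** *Let $\psi=\sum_jG(\cdot,\sigma_j)Y_j$, with one or two distinct points $\sigma_j$ and with $Y_j$ standard complex Gaussian vectors independent of each other and of $W$. On an arc between consecutive points $\sigma_j$, let $\beta_*$ be the largest deviation of $\log|\psi|$ from its linear interpolation. Then $\mathbb E\exp(c\beta_*^2/\kappa_N)\le C$.*

*Proof.* Take the points to be $0$ and $s_1$, and consider the arc $(0,s_1)$. Put $M_1=M(s_1)$, $M_2=M(s)M_1^{-1}$, $\psi_1=\psi(0+)$ and $\psi_2=\psi(s_1+)$. Then $Y_1=\psi_1+M_2\psi_2$ and $Y_2=\psi_2-M_1\psi_1$. Hence $(W,\psi_1,\psi_2)$ has the law
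$$\pi^{-2N}e^{-|\psi_1+M_2\psi_2|^2-|\psi_2-M_1\psi_1|^2}\,|\det(1+M_2M_1)|^2\,d\psi_1\,d\psi_2\,d\mathbb P(W).$$
With one point, take $s_1=s$, $M_2=1$ and $Y_1=(1+M_1)\psi_1$.

Fix $\psi_1$ and use (3) on $[0,s_1]$ with $U(0)e_1=\psi_1/|\psi_1|$, so that $\psi=|\psi_1|\,a\,Ue_1$. Write $\alpha(\tau)=\tau\alpha(s_1)/s_1+\beta(\tau)$. Then $\beta$ is a complex Brownian bridge and $\beta_*=\sup|\mathrm{Re}\,\beta|$.

Condition on all variables except $\beta$. The Gaussian factor does not depend on $\beta$. The determinant is an affine function of the row $b(s_1)$. Approximating $b(s_1)$ by Riemann sums, we see that the determinant is a limit in probability of finite sums $\sum_ic_ie^{-\beta(\tau_i)}$ whose coefficients are fixed by the conditioning.

By (A.2), its $L^4$ norm is at most a constant times its $L^2$ norm. The conditional law of $\beta$ therefore has a density of bounded $L^2$ norm with respect to the law of the bridge. The Cauchy–Schwarz inequality and the Gaussian tail of the supremum of a bridge finish the proof. ∎

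Let $K_\tau$ be the operator with kernel $K_\tau(\sigma,\sigma')=\Gamma(\tau,\sigma)^*\Gamma(\tau,\sigma')$. Its average over $\tau$ is $K$.

**Proposition 2.** *The following bounds hold, with one-sided limits allowed at coinciding points:*
$$S(\tau,\sigma)\prec1+S,\qquad S\prec1+S(0+,0),\tag{4}$$
$$|\mathrm{Tr}(K_\tau-K)|+\|K_\tau(\sigma,\sigma')-K(\sigma,\sigma')\|_2\prec\kappa_N^{1/4}(1+S).\tag{5}$$

*Proof.* Start with one source at $\sigma$ and put $q=|\psi|/(rN)$. The values of $q$ at the two ends of the arc differ by at most $|Y|/(rN)\prec N^{-1/2}$. Since $N^{-1}\le\kappa_N$, Lemma 1 gives
$$\sup q^2-\inf q^2\prec\sqrt{\kappa_N}\,(1+\inf q^2).\tag{6}$$
Given $W$, the variable $q(\tau)^2$ has mean $S(\tau,\sigma)$ and Gaussian moment bounds. Averaging over $Y$ therefore gives
$$1+S(\tau,\sigma)\le h_\sigma\,(1+S(\tau',\sigma))\quad\text{for all }\tau,\tau',\qquad h_\sigma\prec1 .$$
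By reflection symmetry the same holds in the second argument, with a factor $\tilde h_\tau\prec1$. Thus
$$1+S(\tau,\sigma)\le h_\sigma\tilde h_{\tau'}\,(1+S(\tau',\sigma')).$$
Averaging over $\tau,\sigma$ gives the second bound in (4). For the first, divide by $\tilde h_{\tau'}$, average over $\tau',\sigma'$, and use $\langle1/\tilde h\rangle^{-1}\le\langle\tilde h\rangle$. The bound on the trace in (5) now follows from (6).

Next put $q_\pm=|\Gamma(\cdot,\sigma)Y_1\pm\Gamma(\cdot,\sigma')Y_2|$ and $d=(q_+^2+q_-^2)/2$. By the parallelogram law, $d$ is the sum of two one-source functions $q^2$. Hence $\sup d\prec1+S$, and the oscillation of $d$ is $\prec\sqrt{\kappa_N}(1+S)$.

Consider either arc, with ends $\tau_0,\tau_1$ and midpoint $\tau_*$. Lemma 1 applies to both signs and gives $q_\pm(\tau_*)^2\le e^{2\beta_*}q_\pm(\tau_0)q_\pm(\tau_1)$, where $\beta_*$ is the larger of the two deviations. Therefore
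$$\sum_\pm\big(q_\pm(\tau_0)-q_\pm(\tau_1)\big)^2\le2d(\tau_0)+2d(\tau_1)-4e^{-2\beta_*}d(\tau_*)\prec\sqrt{\kappa_N}\,(1+S).$$
Together with Lemma 1 and the bound on the jumps, this shows that the oscillation of $q_+^2$ over the whole circle is $\prec\kappa_N^{1/4}(1+S)$.

The difference $q_+(\tau)^2-q_+(\tau')^2$ is a Hermitian form in $(Y_1,Y_2)$. Its mean square is at least the squared Hilbert–Schmidt norm of its matrix, whose off-diagonal block is $K_\tau(\sigma,\sigma')-K_{\tau'}(\sigma,\sigma')$. Averaging over $\tau'$ proves (5). ∎

## 4. The gap equation and the scale of the spectrum

For $0<m\le1$ define
$$\mathcal D=\begin{pmatrix}L&-m\\ m&L^*\end{pmatrix},\qquad \mathcal D^{-1}=\begin{pmatrix}R&P\\-\tilde P&R^*\end{pmatrix}.$$
Here $R=L^*(LL^*+m^2)^{-1}$, $P=m(L^*L+m^2)^{-1}$ and $\tilde P=m(LL^*+m^2)^{-1}$. Their kernels are taken with respect to $d\sigma$. Put $p(\tau)=N^{-1}\mathrm{tr}\,P(\tau,\tau)$, and define $\tilde p$ in the same way. Then $\langle p\rangle=\langle\tilde p\rangle$.

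The regularized logarithm of the fermion determinant is
$$\Phi_m=\log|\det(1+M(s))|^2+\log\det(1+m^2G^*G).$$
The resolvent identity gives the first variations
$$\delta\mathcal D^{-1}=\mathcal D^{-1}\,\mathrm{diag}(\delta\dot W,\delta\dot W^*)\,\mathcal D^{-1},\qquad \delta\Phi_m=-\int\mathrm{tr}\big[\delta\dot W(\tau)R(\tau-,\tau)\big]d\tau+\text{c.c.}\tag{7}$$
Gaussian integration by parts and the Poincaré inequality for these functionals are justified in Appendix A.1. There we also show that, for all $q$ and $\epsilon>0$,
$$\big(\mathbb E\|\mathcal D^{-1}(\tau,\sigma)\|^q\big)^{1/q}\le C_{q,\epsilon}N^\epsilon/m.\tag{8}$$

We now replace $W$ by $\theta W$, where $\theta=e^z$ and $|z|\le\delta_0$. We take $\delta_0$ so small that $s|\theta|^2\ge4+\delta/2$, and write $r_\theta=r(s|\theta|^2)$.

**Lemma 3.** *For $N^{-1/20}\le m\le1$ we have $\mathbb Ep=r_\theta+O(m)$ and $\mathbb E\,p\tilde p=r_\theta^2+O(m)$.*

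*Proof.* The Poincaré inequality, (7), (8) and $s\le\kappa_0N$ give
$$\mathrm{Var}\,p(0)\le\frac C{N^3}\int\mathbb E\|P(\tau,0)R(0,\tau)\|_2^2\,d\tau\le CN^{-1/2}m^{-4},$$
and likewise for $\tilde p$. It is therefore enough to find $y=\mathbb Ep=\mathbb E\tilde p$.

Put $\mu=m+|\theta|^2y$, $\varphi_1(\tau)=N^{-1}\mathbb E\,\mathrm{tr}\,P(\tau,0)$ and $\varphi_2(\tau)=N^{-1}\mathbb E\,\mathrm{tr}\,R^*(\tau,0)$. Integration by parts in $LP=mR^*$ and $L^*R^*+mP=1$ yields
$$\varphi_1'=\mu\varphi_2+e_1,\qquad-\varphi_2'+\mu\varphi_1=\delta(\tau)+e_2 .$$
The errors are
$$e_1=|\theta|^2\,\mathbb E\big[(p(\tau)-y)N^{-1}\mathrm{tr}\,R^*(\tau,0)\big],\qquad e_2=-|\theta|^2\,\mathbb E\big[(\tilde p(\tau)-y)N^{-1}\mathrm{tr}\,P(\tau,0)\big].$$
The identity $RR^*+P^2=P/m$ implies $\int(|e_1|^2+|e_2|^2)\le CN^{-1/2}m^{-5}y$.

Solve the system by antiperiodic Fourier series, using $s^{-1}\sum_\omega(\omega^2+\mu^2)^{-1}=\tanh(s\mu/2)/(2\mu)$. Since $\varphi_1(0)=y\le C\mu$, we obtain
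$$\big|\tfrac12\tanh(s\mu/2)-y\big|\le CN^{-1/4}m^{-5/2}=o(m).\tag{9}$$

The expression inside the absolute value is concave in $y$. It is at least $cm$ at $y=0$ and at least $c$ at $y=r_\theta/2$, so (9) forces $y>r_\theta/2$. In that range it differs by $O(m)$ from its value for $m=0$. By concavity, the latter has modulus at least $c|y-r_\theta|$. ∎

The loop equations will involve the derivative of the free energy with respect to the strength of the field,
$$A_m=\frac1{Ns}\,\partial_z\Phi_m(e^zW)\Big|_{z=0},$$
where $\partial_z$ is the holomorphic derivative. We need to control it at microscopic masses.

**Proposition 4.** *Let $\theta=1$.*

*(a) $\mathbb E\,p\tilde p\le C$ for all $0<m\le1$.*

*(b) $\mathbb E|A_m-r^2|\to0$, uniformly for $N^{-3}\le m\le N^{-1/20}$.*

*Proof.* Put $\phi_m(z)=\Phi_m(e^zW)/(Ns)$. For smooth noise, (7) gives $\partial_\theta\partial_{\bar\theta}\Phi_m=\mathrm{Tr}(\dot WP\dot W^*\tilde P)\ge0$. Passing to the limit, $\Phi_m$ is subharmonic in $\theta\in\mathbb C$. Its law does not depend on $\arg\theta$. Hence $\bar\phi_m=\mathbb E\phi_m$ is a convex increasing function of $\rho=\mathrm{Re}\,z$, and integration by parts gives
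$$\bar\phi_m'(\rho)=2e^{2\rho}\,\mathbb E\,p\tilde p.\tag{10}$$

We have $\bar\phi_m\ge0$, because $\Phi_m\ge0$ at $\theta=0$. We have $\bar\phi_m\le C$ by (A.1). Convexity and (10) prove (a).

For (b), put $m_0=N^{-1/20}$. Comparing term by term, we find
$$0\le\Phi_{m_0}-\Phi_m\le C\log N\sum_i\frac{m_0^2}{\lambda_i^2+m_0^2}=CNs\,m_0\log N\,\langle p\rangle,$$
where $p$ is taken at mass $m_0$. The Poincaré inequality and (8) give $\mathrm{Var}\,\phi_{m_0}\le CN^{-1}$. With Lemma 3 and (10) it follows that
$$\mathbb E|\phi_m(z)-g(\mathrm{Re}\,z)|\le\varepsilon:=Cm_0\log N .$$
Here $g$ is deterministic, $g'(\rho)=2e^{2\rho}r(se^{2\rho})^2$, and $g''$ is bounded.

Let $\chi$ be a smooth radial mollifier of radius $\eta=\sqrt\varepsilon$. Then
$$\mathbb E|\partial_z(\phi_m*\chi)(0)-r^2|\le C(\eta+\varepsilon/\eta).$$
The difference $\partial_z(\phi_m-\phi_m*\chi)(0)$ is the integral of $\Delta\phi_m\ge0$ against a kernel bounded by $C|z|^{-1}1_{|z|\le\eta}$. Its mean modulus is therefore at most
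$$C\int_{-\eta}^\eta\bar\phi_m''(\rho)\log\frac{2\eta}{|\rho|}\,d\rho.\tag{11}$$

A second integration by parts in (10) expresses $\bar\phi_m''$ through products of at most four kernels of $\mathcal D^{-1}$. So (8) gives $\bar\phi_m''\le N^{C_1}$. Splitting (11) at $|\rho|=N^{-C_1-2}$ bounds it by
$$CN^{-1}+C\log N\,\big(\bar\phi_m'(\eta)-\bar\phi_m'(-\eta)\big).$$
By convexity and $|\bar\phi_m-g|\le\varepsilon$, the last bracket is $O(\eta+\varepsilon/\eta)$. All errors are thus $O(\sqrt\varepsilon\log N)$, which tends to zero. ∎

## 5. Microscopic correlations for $NT^2\to\infty$

In this section $\kappa_N\to0$, and we prove Theorem 1. A mass $m$ corresponds to the variable $x=(rNsm)^2$. With $\Delta_x=xK(1+xK)^{-1}$ we have
$$p(\tau)=r\sqrt x\,\mathrm{Tr}\,K_\tau(1-\Delta_x),\qquad R(\tau,\sigma)=rN\,[\Gamma(1-\Delta_x)](\tau,\sigma),\qquad\langle p\rangle=r\sqrt x\,f'(x).$$
Moreover $\tilde p(\tau)$ is $r\sqrt x$ times the trace of the kernel of $K(1-\Delta_x)$ at $(\tau,\tau)$.

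**Tightness.** By Proposition 2,
$$J:=\big\langle\mathrm{Tr}\,K_\tau\ \mathrm{tr}\,K(\tau,\tau)\big\rangle\quad\text{satisfies}\quad J-S^2\prec\kappa_N^{1/4}(1+S)^2 .$$
So the event $\mathcal G=\{J\ge S^2/2\}\cup\{S\le1\}$ has probability tending to one.

Let $H\ge1$ and $x=1/H$. On $\mathcal G\cap\{H<S\le2H\}$ we have $1-\Delta_x\ge1/3$, and hence $\langle p\tilde p\rangle\ge r^2xJ/9\ge cH$. By Proposition 4(a), this event has probability at most $C/H$. Summing over dyadic values of $H$, we find
$$\mathbb P(S>H)\le C/H+o(1).$$

We regard $((t_i),S)$ as a point of the space of decreasing nonnegative sequences with $\sum t_i\le S$, equipped with the product topology. The sets $\{S\le H\}$ are compact, so the laws are tight. On this space put
$$f(x)=xS+\sum_i\big[\log(1+xt_i)-xt_i\big].$$
This function and its derivatives in $x$ are continuous on the space, and $f$ determines the point. By the Stone–Weierstrass theorem, a limit law is determined by
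$$Z_k(x_1,\dots,x_k)=\mathbb EF,\qquad F=\prod_{l=1}^ke^{-f(x_l)},\qquad k\ge1 .$$
These are generating functions of the kind used in [3], with massless determinants in the numerator.

**The loop equation.** Fix $x_1,\dots,x_k>0$ and an index $j$. Let $R_l$ be the resolvent block at the mass corresponding to $x_l$. By (7), the variation of $f(x_l)$ is $\int\mathrm{tr}[\delta\dot W\,(G-R_l)(\tau,\tau)]d\tau+\text{c.c.}$ Integration by parts therefore gives
$$\mathbb E[FA]=\mathbb E\,F\Big[\langle p\tilde p\rangle+\frac1{N^2}\sum_l\big\langle\mathrm{tr}\,R_j(\tau-,\tau)\,(G-R_l)(\tau,\tau)^*\big\rangle\Big],\tag{12}$$
where $A$, $p$ and $\tilde p$ are taken at $x_j$.

Since $\|\Delta_x\|_2\le xS$, Proposition 2 gives $p(\tau)-\langle p\rangle\prec\kappa_N^{1/4}(1+S)^2$ and $\tilde p(\tau)\prec1+S$. Thus
$$\langle p\tilde p\rangle-r^2x_jf'(x_j)^2\prec\kappa_N^{1/4}(1+S)^3 .$$

For the other terms let $d_l(\tau)=\Delta_{x_l}(\cdot,\tau)$, viewed as a map from $\mathbb C^N$ to $L^2(d\sigma/s)$. By (4), $\|d_l(\tau)\|_2\le x_l\|\Gamma\|\,\|\Gamma(\cdot,\tau)\|_2\prec1+S$. The $l$-th term in (12) equals
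$$r^2\big\langle\mathrm{tr}\,d_l(\tau)^*K_{\tau-}(\cdot,\tau)-\mathrm{tr}\,d_l(\tau)^*K_\tau d_j(\tau)\big\rangle .$$
By (5), we may replace $K_\tau$ by $K$ with an error $\prec\kappa_N^{1/4}(1+S)^3$. The result is $r^2\,\mathrm{Tr}\,\Delta_{x_l}K(1-\Delta_{x_j})$.

For $k\ge3$ the product $F(1+S)^3$ is bounded, so the errors vanish in expectation. Proposition 4(b) then gives
$$\mathbb E\,F\Big[x_jf'(x_j)^2+\sum_l\sum_i\frac{x_lt_i^2}{(1+x_jt_i)(1+x_lt_i)}-1\Big]\to0.\tag{13}$$
The inequalities $xf'\le f$ and $x^2|f''|\le f$ show that the integrand is bounded. For distinct $x_l$ it is a polynomial in $F$ and the values of $f'$ and $f''$, so we may pass to the limit. Every limit law thus satisfies
$$x_j\partial_j^2Z_k-(k-1)\partial_jZ_k+\sum_{l\ne j}\frac{x_j\partial_jZ_k-x_l\partial_lZ_k}{x_j-x_l}=Z_k\tag{14}$$
for $k\ge3$. Letting $x_k\downarrow0$ with $j<k$, and using dominated convergence, turns (14) into the same equation with $k-1$ variables. Hence (14) holds for all $k\ge1$.

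**Uniqueness.** Suppose that two laws satisfy (14). We show by induction on $k$, starting from $Z_0=1$, that their functions $Z_k$ agree.

The difference $w$ of the two functions is bounded, symmetric and continuous on $[0,\infty)^k$, and smooth in the interior. It vanishes on the boundary by the induction hypothesis. Summing (14) over $j$ gives an equation $\mathcal Lw=kw$, and one checks that $\mathcal L\sum_lx_l=0$.

If $w$ is positive somewhere, then for small $\epsilon>0$ the function $w_\epsilon=w-\epsilon\sum_lx_l$ has a positive interior maximum. At that point the first derivatives vanish and $\partial_j^2w_\epsilon\le0$. A quotient in (14) vanishes there if $x_j\ne x_l$. If $x_j=x_l$, it equals $\tfrac12x_j(\partial_j-\partial_l)^2w_\epsilon\le0$. So $kw=\mathcal Lw_\epsilon\le0$ at that point, a contradiction. The same argument applies to $-w$.

**Identification.** For the Ginibre matrix, the same integration by parts shows that the expectation in (13) equals $-N^{-1}\mathbb E[Fx_jf'(x_j)]$, which tends to zero. With $F=1$ it gives $\mathbb E\,xf'(x)^2\le1$.

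Since $f'(x)\ge S/(1+xS)$, this bound gives tightness as $x\to0$. Since $f'(x)\ge S-\sum t_i$, it gives $S=\sum t_i$ in the limit as $x\to\infty$. The unique solution of (14) is therefore the Bessel process with $S=\sum t_i$.

Finally, convergence of nonnegative sequences term by term, together with convergence of their sums to the sum of the limit, implies convergence in $\ell^1$. This proves Theorem 1. ∎

## 6. Breakdown of universality for $T\sim N^{-1/2}$

We now let $\kappa_N\to\kappa\in(0,\infty)$, so that $r\to1/2$. We first compute the law of
$$Q(u)=|\Gamma(us,0)Y|^2,\qquad0\le u\le1,$$
where $Y$ is a standard complex Gaussian vector. We then use it to bound the number of small eigenvalues from below.

**A random boundary condition.** Split $W$ into its anti-Hermitian and Hermitian parts. This gives $M=\hat U\hat M$, where $\hat U$ is the unitary Brownian motion driven by the first part. The factor $\hat M$ is driven by the Hermitian part conjugated by $\hat U$, so it is independent of $\hat U$. By (1), the spectrum and $Q$ depend on $\hat U$ only through $\hat U(s)$.

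In our normalization, Brownian motion on $SU(N)$ is within $o(1)$ of Haar measure in total variation at all times beyond $C\log N$ [17]. The independent phase of $\det\hat U(s)$ is a Gaussian of variance $s/2$ taken modulo $2\pi$, so it also becomes uniform. At a cost $o(1)$ in total variation, we may therefore replace $1+M(s)$ in (1) by $1+VM(s)$, where $V$ is an independent Haar unitary matrix.

**The law of the solution.** As in Lemma 1, we change variables from $Y$ to $\psi_0=(1+VM(s))^{-1}Y$. By unitary invariance we take $\psi_0=\rho e_1$ and $U(0)=1$ in (3).

The spectrum is now that of the operator with fundamental solution $B$ and boundary matrix $V'=VU(s)$. This matrix is Haar distributed and independent of $B$. We parametrize it as
$$V'^*=\begin{pmatrix}1&\\&\Omega_1\end{pmatrix}\left[\begin{pmatrix}\bar v&\sqrt w\\-\sqrt w&v\end{pmatrix}\oplus\mathbf 1_{N-2}\right]\begin{pmatrix}1&\\&\Omega_2\end{pmatrix},\qquad w=1-|v|^2 .$$
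Here $\Omega_1,\Omega_2$ are Haar distributed in $U(n)$, and $v$ has density $nw^{n-1}/\pi$. We also write
$$a(us)=\exp\big(\beta(u)+u(\ell/2+i\varphi)\big).$$
Then $\beta$ is a complex bridge with $\mathbb E|\beta(u)|^2=\kappa_Nu(1-u)$. The variable $\ell$ has the normal density $\gamma$ with mean $n\kappa_N$ and variance $2\kappa_N$.

Collect the variables $\Upsilon=(\beta,\varphi,\nu,W',\Omega_1,\Omega_2)$. We replace the remaining ones, $(\rho,v,\ell)$, by
$$y=(rN/\rho)^2,\qquad\omega=\rho\,(1+a(s)v),\qquad\varpi=\rho^2e^\ell w .$$
Then $|Y|^2=|\omega|^2+\varpi$ and $e^\ell=|1-\omega/\rho|^2+\varpi/\rho^2$. Also
$$Q(u)=e^{2\,\mathrm{Re}\,\beta(u)+u\ell}/y .$$
Computing the Jacobian, we obtain the exact joint law
$$\frac{n\,\gamma(\ell)e^{-N\ell}}{(rN)^2}\;dy\;\frac{e^{-|\omega|^2}d^2\omega}\pi\;\frac{\varpi^ne^{-\varpi}d\varpi}{n!}\;\frac{|\det(V'^*+B(s))|^2}{e^\ell w}\;d\mathbb P(\Upsilon).\tag{15}$$

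Write the determinant as $X_0+X_1$, where $X_1$ is linear in $b(s)$ and $X_0$ does not contain $b(s)$. A column operation gives
$$X_1=\sqrt w\;b(s)\,\mathrm{adj}(\Omega+D(s))\,\hat e,\qquad\Omega=\Omega_1\Omega_2,\quad\hat e=\Omega_1e_1 .$$
The matrix $\Omega$ is Haar distributed, and $\hat e$ is an independent uniform unit vector.

Let $X=X(\Upsilon)$ be the value of $X_1/(\sqrt w\,a(s))$ with $\ell$ set to zero. By Itô's isometry, setting $\ell=0$ causes a relative error $O(|\ell|)$ in $L^2$. The same isometry gives
$$\mathbb E\big[|X|^2\,\big|\,\beta\big]=\frac{2\kappa_N}n\int_0^1e^{-2\,\mathrm{Re}\,\beta(u)}\Lambda(u)\,du,\qquad\Lambda(u)=\mathbb E\|D(us)\,\mathrm{adj}(\Omega+D(s))\|_2^2 .$$
The function $\Lambda$ is computed in (A.3). It follows that
$$\mathbb E\big[|X|^2\,\big|\,\beta\big]=(1+o(1))\,\frac N2\sqrt{\pi\kappa}\;e^{\kappa_Nn^2/4}\int_0^1e^{-2\,\mathrm{Re}\,\beta(u)-\kappa u(1-u)}\vartheta(u)\,du.\tag{16}$$
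The last integral has mean $1+o(1)$, because $\mathbb Ee^{-2\,\mathrm{Re}\,\beta(u)}=e^{\kappa_Nu(1-u)}$ and $\int_0^1\vartheta=1$.

Suppose that $y$, $1/y$, $|\omega|$ and $|\varpi-N|/\sqrt N$ are bounded. Then $N\ell=4y-4\sqrt y\,\mathrm{Re}\,\omega+o(1)$, so that
$$\gamma(\ell)e^{-N\ell}=(1+o(1))\,(4\pi\kappa)^{-1/2}e^{-\kappa_Nn^2/4}\,e^{2\sqrt y\,\mathrm{Re}\,\omega-2y}.$$
All constants now cancel. On such a set, the contribution of $|X_1|^2$ to (15) differs by $o(1)$ in total variation from the probability measure
$$e^{-y}dy\;\frac{e^{-|\omega-\sqrt y|^2}d^2\omega}\pi\;\frac{\varpi^ne^{-\varpi}d\varpi}{n!}\ \otimes\ \frac{|X|^2\,d\mathbb P(\Upsilon)}{\mathbb E|X|^2}.\tag{17}$$
These sets carry an arbitrarily large part of the mass of (17). The cross term between $X_0$ and $X_1$ has zero mean over $\nu$, and (15) has total mass one. Hence the contribution of $|X_0|^2$ has mass $o(1)$. By the Cauchy–Schwarz inequality, (15) and (17) differ by $o(1)$ in total variation.

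We now work under (17). By (16), the variables $e^{2\,\mathrm{Re}\,\beta(u)}$ are uniformly integrable, and
$$\int_0^1\mathbb E\,e^{2\,\mathrm{Re}\,\beta(u)}du\ \to\ \int_0^1\!\!\int_0^1e^{\kappa|u-u'|(1-|u-u'|)}\,e^{-\kappa u'(1-u')}\vartheta(u')\,du'\,du=c(\kappa).\tag{18}$$

**Small eigenvalues.** We must show that the large values of $Q$ come from eigenvalues below $1$.

First, $Q(0)=1/y$ is tight. By the Paley–Zygmund inequality so is $S(0+,0)$, and by (4) so is $S$. In particular $f'(1)=\sum_i(1+\zeta_i^2)^{-1}$ is tight.

Draw an independent copy of $(y,\omega,\varpi)$ while keeping $\Upsilon$. Denote the resulting quantities by $\hat\ell$ and $\hat f$. Changing $v$ changes $V'$, and therefore $G$, by an operator of rank at most two. Changing $\ell$ adds to the differential operator a multiplication operator of norm $|\ell-\hat\ell|/(2s)$, which moves each $\zeta_i$ by at most $N|\ell-\hat\ell|$. Consequently
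$$f'(1)\le2\big(1+N^2(\ell-\hat\ell)^2\big)\big(\hat f'(1)+2\big).$$

For large $H$, the event
$$\mathcal E=\{\hat f'(1)\le H,\ N|\hat\ell|\le H,\ \sup|\beta|\le H\}$$
has probability close to one. It is independent of $(y,\omega,\varpi)$. On its intersection with $\{y\le1,\ |\omega|\le H,\ \varpi\le2N\}$, both $N|\ell|$ and $f'(1)$ are bounded by a constant $H'$ that depends only on $H$.

Put $\chi_x(t)=t/(1+xt)$. We restrict to this intersection, integrate over $y\in(0,1]$, and use (18). This gives
$$\liminf_{N\to\infty}\int_0^1\mathbb E\big[1_{f'(1)\le H'}\,\chi_x(Q(u))\big]du\ \ge\ \big(c(\kappa)-\epsilon_H\big)\log(1/x)-C_H,\tag{19}$$
where $\epsilon_H\to0$ as $H\to\infty$. For fixed $x$ the integrand is bounded, so (19) also holds in the original model.

The function $\chi_x$ is concave, $S$ is the average of $S(\tau,\sigma)$, and $S(us,0)=\mathbb E_YQ(u)$. Jensen's inequality and rotation invariance show that the integral in (19) is at most $\mathbb E[1_{f'(1)\le H'}\chi_x(S)]$.

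On the event $f'(1)\le H'$ we have $S\le S_*+2H'$, and so $\chi_x(S)\le\chi_x(S_*)+2H'$. Divide by $\log(1/x)$, let $x\downarrow0$, and then let $H\to\infty$. This gives the first inequality in (2). The second is proved in Appendix A.4. ∎

## 7. Conclusions

The temperature independence found in [3] does not require independent couplings between the Matsubara modes. With a gauge field that is local in time it holds at every fixed $0<T<T_c$, and it persists as $T\to0$ provided that $NT^2\to\infty$. At the scale $T\sim N^{-1/2}$ the logarithm of the propagator fluctuates along the thermal circle by an amount of order one. This produces more small eigenvalues than the condensate predicts.

For either parity, $c(\kappa)=1+\kappa^2/180+O(\kappa^3)$ as $\kappa\to0$. The parity enters only through terms of order $e^{-\pi^2/\kappa}$. As $\kappa\to\infty$, one finds $c(\kappa)\sim2e^{\kappa/4}/\kappa$ for odd $N$ and $c(\kappa)\to1$ for even $N$. This agrees qualitatively with the even–odd effect predicted in [7].

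We have not identified the limiting process at finite $\kappa$, and Theorem 2 refers only to the unit set by the condensate. The regime $NT^2\to0$, the critical point and dynamical quarks are not treated here.

## Appendix A: Some useful estimates

### A.1. Kernels and integration by parts

Itô's formula and Hölder's inequality give $\mathbb E\,\mathrm{tr}(M^*M)^q\le Ne^{C_q\tau}$, and the same bound holds for $M^{-1}$. Hence
$$\mathcal N_\tau^2=1+\int_{|\sigma-\tau|\le1}\big(\|M(\tau)M(\sigma)^{-1}\|^2+\|M(\sigma)M(\tau)^{-1}\|^2\big)d\sigma$$
has every $L^q$ norm bounded by $C_{q,\epsilon}N^\epsilon$.

Suppose that $\mathcal D\Psi=\Psi_1$ on a unit interval with endpoint $\tau$. Variation of constants, averaged over that interval, gives
$$|\Psi(\tau)|\le C\mathcal N_\tau\big(\|\Psi\|_{L^2}+\|\Psi_1\|_{L^2}\big).$$
The same holds for $\mathcal D^*$. Since $\|\mathcal D^{-1}\|\le1/m$, the columns $\mathcal D^{-1}(\cdot,\sigma)$ have norm at most $C\mathcal N_\sigma/m$ in $L^2$. Apply the inequality to a column, on a side of $\tau$ whose unit interval does not contain $\sigma$ in its interior. This gives $\|\mathcal D^{-1}(\tau,\sigma)\|\le C\mathcal N_\tau\mathcal N_\sigma/m$, which proves (8). In the same way, $\|G(0+,0)\|\le C\mathcal N_0^2(1+\|G\|)$.

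Let $\mathcal T$ be the transfer matrix of $\mathcal D$, defined by
$$d\mathcal T=\begin{pmatrix}dW&m\,d\tau\\ m\,d\tau&-dW^*\end{pmatrix}\mathcal T,\qquad\mathcal T(0)=1 .$$
Then $\mathcal D^{-1}\mathrm{diag}(1,-1)$ is given by (1) with $\mathcal T$ in place of $M$. Moreover $e^{\Phi_m}=|\det M(s)\det(1+\mathcal T(s))|$, because the two sides agree at $m=0$ and have the same logarithmic derivative in $m$.

Now $\mathbb E\log|\det M(s)|=0$ and $\mathbb E\|\mathcal T(s)\|_2^2\le2Ne^{Cs}$. The inequality of arithmetic and geometric means and Jensen's inequality give
$$\mathbb E\,\Phi_m(\theta W)\le CNs\qquad(|\theta|\le2,\ m\le1).\tag{A.1}$$

To justify integration by parts and the Poincaré inequality, fix $N$, $s$ and the masses, and replace $W$ by a piecewise linear interpolation. Both then become statements about finitely many Gaussian variables.

Since $dW\,dW=0$, there is no Wong–Zakai correction. The matrices $M^{\pm1}$ and $\mathcal T^{\pm1}$, and their derivatives in $\theta$, converge uniformly in $\tau$ in every $L^q$. The only other factors that occur are $(1+\mathcal T(s))^{-1}$ and $F\,(1+M(s))^{-1}$. These have uniformly bounded moments, by the two kernel bounds above and the inequality $F\le(1+m^2\|G\|^2)^{-1}$.

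The covariance of the interpolated noise is an approximate identity. It is tested only against functions that are continuous across the diagonal, except at the source point. The identities and inequalities therefore pass to the limit.

### A.2. A reverse Hölder inequality

Let $\beta$ be a circular complex Gaussian process on $[0,1]$ with covariance $\kappa\,\mathcal C$, where $\mathcal C(u,u')=\min(u,u')-uu'$. Let $X$ be a limit in probability of finite sums $\sum_ic_ie^{-\beta(u_i)}$. Then
$$\|X\|_{L^4}^2\le3e^{3\kappa/4}\,\|X\|_{L^2}^2.\tag{A.2}$$

To prove this, first let $X$ be a finite sum. Its component in the $j$-th Wiener chaos is $X_j=\sum_ic_i(-\beta(u_i))^j/j!$, and
$$\mathbb E|X_j|^2=\frac{\kappa^j}{j!}\sum_{i,i'}c_i\bar c_{i'}\,\mathcal C(u_i,u_{i'})^j .$$
For $j\ge1$ the kernel $\mathcal C^j$ vanishes on the boundary of the square, and
$$\partial_u\partial_{u'}\mathcal C^j=j\,\mathcal C^{j-1}\delta(u-u')-j^2\,\mathcal C^{j-1}.$$
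The kernel $\mathcal C^{j-1}$ is positive semidefinite and at most $4^{1-j}$ on the diagonal. Integrating by parts against a primitive of mean zero shows that $\mathcal C^j\le j4^{1-j}\mathcal C$ as quadratic forms. Thus
$$\mathbb E|X_j|^2\le\frac{(\kappa/4)^{j-1}}{(j-1)!}\,\mathbb E|X_1|^2 .$$
Nelson's inequality [18], $\|X\|_{L^4}^2\le\sum_j3^j\,\mathbb E|X_j|^2$, now gives (A.2).

For a sequence of such sums converging in probability, the Paley–Zygmund inequality bounds the $L^2$ norms, and hence the $L^4$ norms. So (A.2) passes to the limit.

### A.3. The mean square of the adjugate

Put $D_1=D(us)$ and $D_2=D(s)D_1^{-1}$, and let $E_{ji}$ be a matrix unit. The $(i,j)$ entry of $D_1\,\mathrm{adj}(\Omega+D_2D_1)$ is the derivative at $\epsilon=0$ of
$$\det\big(\Omega+(D_2+\epsilon E_{ji})D_1\big)=\det\Omega\sum_k\mathrm{tr}\big[\wedge^k\Omega^*\,\wedge^k(D_2+\epsilon E_{ji})\,\wedge^kD_1\big].$$
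We use three facts.

- By Schur orthogonality, $\mathbb E_\Omega\big|\sum_k\mathrm{tr}(\wedge^k\Omega^*\,A_k)\big|^2=\sum_k\|A_k\|_2^2\big/\binom nk$ for arbitrary matrices $A_k$.
- By Itô's formula, $\mathbb E\,\wedge^kD(\tau)\,(\wedge^kD(\tau))^*=e^{\tau k(n-k)/N}\,\mathbf 1$.
- Counting minors gives $\sum_{i,j}\|\partial_\epsilon\wedge^k(D_2+\epsilon E_{ji})\|_2^2=(n-k+1)^2\|\wedge^{k-1}D_2\|_2^2$.

Combining them and putting $q=k-n/2$, we find
$$\begin{aligned}\Lambda(u)&=e^{\kappa_Nn^2/4}\sum_{k=1}^nk(n-k+1)\,e^{-\kappa_N[uq^2+(1-u)(q-1)^2]}\\&=(1+o(1))\,\frac{N^2}4\,e^{\kappa_Nn^2/4}\sqrt{\frac\pi\kappa}\;e^{-\kappa u(1-u)}\vartheta(u),\end{aligned}\tag{A.3}$$
uniformly in $u$.

### A.4. The inequality $c(\kappa)>1$

Put $I_\pm=\int_0^1e^{\pm\kappa u(1-u)}du$. For uniform $u$, the variance of $u(1-u)$ is $1/180$. Writing $I_+I_-$ as the mean of a hyperbolic cosine gives $I_+I_-\ge1+\kappa^2/180$.

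For odd $N$, both $\vartheta$ and $e^{-\kappa u(1-u)}$ decrease with the distance from $0$ on the circle. Chebyshev's integral inequality gives $c(\kappa)\ge I_+I_->1$.

For even $N$, the minimum of $\vartheta$ is at $u=0$, and Poisson summation gives $\vartheta\ge1-2e^{-\pi^2/\kappa}$. Hence $c(\kappa)>1$ whenever
$$2e^{-\pi^2/\kappa}\,(1+180/\kappa^2)<1 .$$
The left side increases on $(0,9/4]$ and is less than $0.92$ at $\kappa=9/4$.

For even $N$ and $\kappa\ge9/4$, keep only the terms $q=\pm1/2$ and $q=-3/2$ in $\vartheta$. This gives
$$c(\kappa)\ge(1-E)\Big(1+\frac{1-e^{-2\kappa}}\kappa\Big)\ge(1-E)\Big(1+\frac{0.98}\kappa\Big),\qquad E=\mathrm{erfc}(\sqrt\kappa/2).$$
Since $e^{t^2}\mathrm{erfc}\,t$ decreases, $E\le0.29\,e^{-(\kappa-9/4)/4}$. Therefore $(\kappa+1)E\le1.16\,e^{-3/16}<0.98$, which implies $c(\kappa)>1$.
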